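# Resource Capacity Allocation to Many Stochastic Dynamic Competitors: When the Optimal Policy Is an Index-Knapsack Rule

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ Markovian competitors of finitely many types that have unequal demands for shared renewable capacities. Jacko proposed to price the competitors and solve a knapsack problem in every period. We give conditions under which this is the form of the optimal policy, once his index values are replaced by Lagrangian prices. We assume that the linear relaxation has a unique nondegenerate solution and that the random transitions it uses connect the states of each type. If the relaxation is balanced across periods (finite horizon) or locally stable (time-average criterion), then for all large $N$ an optimal policy solves this knapsack problem at every state within distance $\varepsilon N$ of the fluid solution. With integer demands and capacities, the knapsack rule, safeguarded in the time-average case, is then exponentially close to optimal. The optimal value equals the relaxation bound minus an explicit periodic term, up to an exponentially small error. For unbalanced finite-horizon problems with integer demands, every knapsack rule with lexicographic tie-breaking loses order $N$. Under a further generic uniqueness condition, a repriced knapsack rule has a total gap tending to zero.

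**Keywords** resource allocation · weakly coupled Markov decision processes · knapsack problem · restless bandits · group relaxation · perishability

## 1 Introduction

Two classical results describe large knapsack problems. Ranking the items by value per unit of capacity solves the linear relaxation and loses at most one item (Dantzig, 1957). When the items come in many copies, the exact optimum differs from the relaxed one by a bounded correction, which depends only on a residue of the right-hand side (Gomory, 1965). For competitors that evolve as Markov decision processes (MDPs), the first result has a well-developed counterpart, starting with Whittle (1988). This paper provides a counterpart of the second.

Our starting point is the *index-knapsack heuristic* of Jacko (2016), designed for the knapsack problem for perishable items (KPPI). It prices each item at its size times its Whittle index and solves a knapsack problem in every period. In Jacko's experiments its mean gap was more than ten times smaller than that of the greedy index rule, and he left performance bounds and asymptotic optimality open. The usual asymptotic analysis cannot detect the benefit of the knapsack step. It compares policies with a linear relaxation, and with unequal demands that relaxation is itself wrong by about as much as careful packing can gain.

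We therefore compare with the true optimum. All gaps below are totals over the $N$ competitors. Under Assumption 1 (a unique nondegenerate relaxed solution and connected transitions), we prove the following for large $N$.

- If the relaxation is *balanced* (finite horizon) or *stable* (time-average criterion), an optimal policy solves a knapsack problem with fixed prices throughout a neighborhood of the fluid solution. This holds for any finite number of actions and resources, and for real demands (Theorems 1 and 2).
- If, in addition, demands and capacities are integers, the knapsack rule has gap $O(e^{-cN})$, with a safeguard in the time-average case. We determine the optimal value to the same accuracy (Theorem 3). The best earlier gap for general demands is $O(1)$.
- For unbalanced finite-horizon problems with integer demands, no prices work with lexicographic tie-breaking (Proposition 1). Under a generic uniqueness condition, a repriced rule has gap $o(1)$ (Theorem 4). The best earlier gap without balance is polylogarithmic, and concerns unit demands.

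The mechanism is simple. A better packing today might cause a worse packing tomorrow. But changing the decisions for a few competitors changes the law of tomorrow's state counts by only $O(N^{-1/2})$ in total variation. Future packing losses are much smaller than $\sqrt N$, so they cannot overturn a strict preference of today's knapsack problem.

Section 2 formulates the problem and Section 3 reviews its special cases. Section 4 derives the prices, and Section 5 makes the above argument precise. The main results are in Section 6, and Section 7 applies them to KPPI. Longer proofs are in the appendices.

## 2 Resource Capacity Allocation Problem

### 2.1 MDP Model of a Competitor

There are finitely many *types* of competitors and $K$ resources. The finite state space $\mathcal S_t$ at epoch $t$ is the disjoint union of the state spaces of the types. An *option* $j\in\mathcal J_t$ is a state $s(j)$ together with one of its finitely many actions. It is specified by

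- an expected revenue $r_j\in\mathbb R$;
- a capacity demand $a_j\in\mathbb R_+^K$;
- a law $P_j$ of the next state, which is of the same type.

Every state has a *null option* with $a_j=0$. Given their options, the competitors move independently.

Under the *finite-horizon criterion* we maximize the expected revenue over $t=0,\dots,T-1$. The data may depend on $t$, which includes discounting, and $\mathcal S_T$ has one state per type. Under the *time-average criterion* the data do not depend on $t$, and we drop that subscript.

### 2.2 Problem Formulation

The *occupancy* $x$ counts the competitors in each state. An *allocation* at $x$ is a vector $w=(y,\sigma)\ge0$ with

$$\sum_{j:\,s(j)=s}y_j=x_s\quad(s\in\mathcal S_t),\qquad \sum_j a_jy_j+\sigma=W_t,$$

where $W_t$ is the capacity vector. We abbreviate these equations as $A_tw=(x,W_t)$. The allocation is *feasible* if $y$ is integer. A policy chooses feasible allocations and may be randomized and history-dependent.

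The populations of the types, the capacities and, for a finite horizon, the initial occupancy $x_0$ equal $N$ times fixed positive numbers, up to $O(1)$. The *gap* of a policy is the optimal revenue $\mathrm{OPT}_N$ minus its own.

We write $|\cdot|$ for the $\ell_1$ norm. The positive constants $C$ and $c$ may change between occurrences, but depend neither on $N$ nor on the occupancy. All statements are for sufficiently large $N$.

The occupancy $X^+(w)$ that follows a feasible allocation $w$ has mean $P_tw:=\sum_jy_jP_j$. By independence and Hoeffding's inequality,

$$\mathbb E|X^+(w)-P_tw|^4\le CN^2,\qquad \mathbb P\{|X^+(w)-P_tw|\ge\delta N\}\le Ce^{-c\delta^2N}.\tag{1}$$

## 3 Special Cases and Earlier Results

### 3.1 Knapsack Problem

For $T=1$ we have a multiple-choice knapsack problem with $K$ constraints. Theorem 3 then reduces to the asymptotic theorem of Gomory (1965).

We shall also use the proximity theorem of Cook et al (1986). If $\max\{v\cdot y: My\le b\}$, with $M$ an integer matrix, has both a real and an integer optimum, then every real optimum is within a constant distance of some integer optimum. The constant depends only on $M$.

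### 3.2 Multi-armed Restless Bandit Problem

With two actions, one resource and unit demands we obtain restless bandits. Weber and Weiss (1990) proved a time-average gap $o(N)$ for the Whittle index rule under a global attractor condition. For a finite horizon, Brown and Smith (2020) obtained $O(\sqrt N)$, and Zhang and Frazier (2021) obtained $O(1)$ under a non-degeneracy condition.

Exponentially small gaps were proved by Gast et al (2023, 2024a) and Hong et al (2024), under non-degeneracy and, for the time-average criterion, stability conditions. These results use the fact that unit demands fill an integer capacity exactly. Without non-degeneracy, Yan et al (2025) obtained a polylogarithmic finite-horizon gap from a Gaussian approximation, which we use in Section 6.2.

### 3.3 Unequal Demands

The general model is a weakly coupled MDP (Meuleau et al, 1998). For a finite horizon, Gast et al (2024b) and Brown and Zhang (2023) obtained a gap $O(1)$ under non-degeneracy. The former also give an exponential bound when relaxed decisions can be rounded without loss.

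For the time-average criterion, Zhang et al (2025) obtained $O(\sqrt N)$. Hong et al (2026) recently obtained $O(1)$ under aperiodicity, non-degeneracy and local stability, the remaining term being due to rounding. Their hypotheses do not include the uniqueness and connectivity that we assume.

Maximizing Lagrangian prices subject to the current capacity is a known heuristic (Hawkins, 2003; Adelman and Mersereau, 2008). Our contribution is the proof that it produces optimal decisions.

## 4 Relaxation and Decomposition

Imposing the capacities only in expectation gives the linear program

$$\max\sum_t r\cdot y_t\quad\text{subject to}\quad A_0w_0=(x_0,W_0),\quad A_tw_t=(P_{t-1}w_{t-1},W_t),\quad w_t\ge0 .$$

Under the time-average criterion we maximize $r\cdot y$ subject to $Aw=(Pw,W)$, $w\ge0$ and the given population of each type. Denote the optimal value by $\mathrm{LP}_N$.

Let $m_t:=|\mathcal S_t|+K$. The constraints have rank at most $\sum_{t<T}m_t$, respectively $m$. Dividing the right-hand sides by $N$ and letting $N\to\infty$ gives the *limit program*.

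**Assumption 1**

*(i) [Unique Nondegenerate Solution] The limit program has a unique optimal solution $w^\infty$, with exactly $\sum_{t<T}m_t$ (respectively $m$) positive entries. We call these variables basic.*

*(ii) [Connected Transitions] Call two states adjacent if some basic option leads to each of them with positive probability. At every epoch $t\ge1$, the states of each type form a connected graph.*

By (i), the same basis is optimal for all large $N$. Its solution is $\bar w=Nw^\infty+O(1)$, with occupancies $\bar x_t$, and its basic entries are at least $\eta N$ for some $\eta>0$. By (ii), every state has positive mass in the limit and hence has a basic option.

### 4.1 Prices and Losses

Let $h_t$ and $\nu_t$ be the multipliers of the occupancy and capacity equations, with $h_T=0$. They do not depend on $N$. The *price* and the reduced cost of option $j\in\mathcal J_t$ are

$$v_j:=r_j+P_j\cdot h_{t+1},\qquad \rho_j:=h_t(s(j))+\nu_t\cdot a_j-v_j .\tag{2}$$

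The reduced costs of the slacks are the entries of $\nu_t$. Under the time-average criterion, $\rho_j$ also contains the multiplier of the population equation of its type.

By Assumption 1(i), $\rho$ is zero on the basic variables and strictly positive on all others. Thus $h_t$ is the (relative) value function of a single competitor that buys capacity at the charges $\nu_t$.

The *loss* of an allocation is $\ell(w):=\rho\cdot w\in[0,CN]$. For a finite horizon,

$$\ell(w)=h_t\cdot x+\nu_t\cdot W_t-v\cdot y ,$$

and under the time-average criterion the population terms add a constant. Summing over the epochs cancels the terms in $h$ in expectation. Hence the revenue of any policy is $\mathrm{LP}_N$ minus its expected total, respectively average, loss.

At a given occupancy, minimizing the loss is the knapsack problem

$$\max\{v\cdot y:\ (y,\sigma)\text{ is a feasible allocation at }x\}.\tag{KP}$$

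### 4.2 Balance and Stability

Let $B_t$ consist of the basic columns of $A_t$. Let $\mathcal L_t\subset\mathbb R^{\mathcal S_t}$ be the space of vectors that sum to zero over each type. Vectors indexed by the basic variables are extended by zeros.

**Definition 1** A finite-horizon problem is *balanced* if every epoch $t$ has exactly $m_t$ basic variables. A time-average problem is *stable* if $B$ is invertible and the map $d\mapsto PB^{-1}(d,0)$ on $\mathcal L$ has spectral radius less than one.

Balance corresponds to what the papers in Section 3 call non-degeneracy. In a balanced problem each $B_t$ is invertible, being a square diagonal block of a block-triangular basis matrix.

In a stable problem we choose a norm $\|\cdot\|$ on $\mathcal L$ in which the above map contracts by a factor $\theta\in(0,1)$. For a finite horizon we put $\|\cdot\|=|\cdot|$. In both cases define

$$w(x):=\bar w_t+B_t^{-1}(x-\bar x_t,0).$$

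We call an allocation *central* if all its basic entries are at least $\eta N/2$.

**Lemma 1** *Every allocation is within distance $C$ of a feasible allocation at the same occupancy. If Assumption 1 holds and the problem is balanced or stable, then:*

*(i) every allocation $w$ at $x$ satisfies $|w-w(x)|\le C\ell(w)$;*

*(ii) there are constants $\varepsilon_t>0$ such that at every $x\in\mathcal D_t:=\{x:\|x-\bar x_t\|\le\varepsilon_tN\}$, the vector $w(x)$ is central and the solutions of (KP) have loss at most $C$. Moreover, every feasible allocation at $x$ with loss at most $\sqrt N$ is central and leads into $\mathcal D_{t+1}$ with probability at least $1-Ce^{-cN}$.*

*Proof* For the first claim, round down the non-null options and give the remainders to the null options.

For (i), the nonbasic entries of $w$ are at most $C\ell(w)$. The equation $A_t(w-w(x))=0$ then bounds the basic entries of the difference.

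Part (i) implies

$$\|P_tw-\bar x_{t+1}\|\le\theta\|x-\bar x_t\|+C_1\ell(w),\tag{3}$$

where, for a finite horizon, $\theta$ is some finite constant. Choose the $\varepsilon_t$ so that $\theta\varepsilon_t<\varepsilon_{t+1}$, using a single $\varepsilon$ in the stable case. Take them so small that the basic entries of $w(x)$ exceed $3\eta N/4$ on $\mathcal D_t$. Then $w(x)$ is an allocation of loss zero, and rounding it costs at most $C$. The remaining claims follow from (i), (3) and (1). □

## 5 Masking of Small Changes

The next lemma rests on the classical fact that a binomial law is nearly invariant under small shifts.

**Lemma 2** *Under Assumption 1, let $w,w'$ be central feasible allocations at the same epoch, possibly at different occupancies. Let $\Delta$ be the total variation distance between $X^+(w)$ and $X^+(w')$. Then:*

*(i) $\Delta\le C|y-y'|/\sqrt N$;*

*(ii) for every $\lambda$ there is $\kappa>0$ such that $|y-y'|\le\lambda\sqrt N$ implies $\Delta\le1-\kappa$.*

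*Proof* Assume $y\ne y'$. Write $X^+(w)=Y+D$ and $X^+(w')=Y+D'$, where $Y$ counts the successors of the $\min(y,y')$ common competitors and is independent of $(D,D')$.

Fix a spanning tree of the adjacency graph of each type. For a tree edge $e$, let $d_e$ be the difference of the unit vectors of its two ends. Since $D'-D\in\mathcal L_{t+1}$, we have $D'-D=\sum_ek_ed_e$ with integers $|k_e|\le|y-y'|$.

For each $e$, reserve $\lfloor\eta N/(2|\mathcal S_{t+1}|)\rfloor$ common competitors that use a basic option leading to both ends of $e$. These groups can be chosen disjoint. Condition on all successors, except that for the group of $e$ the two ends of $e$ are not distinguished. Then

$$Y=\text{const}+\sum_eH_ed_e,$$

where the $H_e$ are independent binomial variables with fixed success probabilities in $(0,1)$. Outside an event of probability $Ce^{-cN}$, each has at least $cN$ trials.

By unimodality, the total variation distance between $H_e$ and $H_e+k_e$ is at most $|k_e|$ times the largest point probability of $H_e$, hence at most $C|k_e|/\sqrt N$. For $|k_e|\le\lambda\sqrt N$ it is also bounded away from one, by the de Moivre–Laplace local limit theorem. Coupling the edges independently proves both claims. □

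**Lemma 3** *Let Assumption 1 hold and the problem be balanced or stable. Let $U$ be a function of the occupancy at epoch $t+1$ with $0\le U\le CN$, and with $U\le M=o(\sqrt N)$ on $\mathcal D_{t+1}$. Then at every $x\in\mathcal D_t$, every feasible minimizer of $\ell(w)+\mathbb EU(X^+(w))$ solves (KP).*

*Proof* Let $w^*$ be a minimizer and let $\hat w$ solve (KP). Comparing the two and using Lemma 1(ii) gives $\ell(w^*)\le C+M\le\sqrt N$. So both are central.

Put $\delta:=\ell(w^*)-\ell(\hat w)\ge0$. Lemma 1(i) gives $|w^*-\hat w|\le C(1+\delta)$. Applying Lemma 2(i) to $\min(U,M)$,

$$\delta\le\mathbb EU(X^+(\hat w))-\mathbb EU(X^+(w^*))\le\frac{CM(1+\delta)}{\sqrt N}+CNe^{-cN}.$$

Hence $\delta\to0$ uniformly in $x$, and $\hat y-y^*$ is a bounded integer vector. Therefore $\delta=v\cdot(\hat y-y^*)$ belongs to a finite set that does not depend on $N$, so $\delta=0$ for large $N$. □

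## 6 Index-Knapsack Rule

The *Lagrangian index-knapsack* (LIK) rule consists of the following steps:

(i) Solve the limit program once and compute the prices (2);

(ii) At every epoch, implement a solution of (KP) at the current occupancy;

(iii) Under the time-average criterion only: whenever the occupancy is outside $\mathcal D$, run instead the restart procedure of Lemma 4 (Appendix A) until it is in $\mathcal D$.

### 6.1 Balanced and Stable Problems

**Theorem 1 (Finite-Horizon Optimality)** *Let Assumption 1 hold, the problem be balanced and $N$ be large. At every epoch $t$ and every $x\in\mathcal D_t$, every optimal allocation solves (KP). Under an optimal policy or under LIK, the occupancy remains in these sets with probability at least $1-Ce^{-cN}$. If (KP) has a unique solution on these sets, then the gap of LIK is at most $Ce^{-cN}$.*

*Proof* Let $U_t(x)\in[0,CN]$ be the minimal expected loss from epoch $t$ on. By Lemma 1(ii), a policy that starts in $\mathcal D_t$ and solves (KP) on these sets leaves them with probability at most $Ce^{-cN}$. Until then it loses at most $C$ per period. Hence $U_t\le C$ on $\mathcal D_t$.

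Optimal allocations minimize $\ell(w)+\mathbb EU_{t+1}(X^+(w))$, so Lemma 3 gives the first claim. The second follows since $x_0=\bar x_0$. If solutions are unique, LIK coincides with an optimal policy until the occupancy leaves the sets, which gives the third. □

Over an infinite horizon the packing losses accumulate without bound. We show that the part of them that depends on the current occupancy is only $O(\log N)$ on $\mathcal D$.

**Theorem 2 (Time-Average Optimality)** *Let Assumption 1 hold, the problem be stable and $N$ be large. There is a stationary policy, optimal from every initial occupancy, that solves (KP) at every $x\in\mathcal D$. This policy and LIK both spend a long-run fraction of time at most $Ce^{-cN}$ outside $\mathcal D$. If (KP) has a unique solution on $\mathcal D$, then the gap of LIK is at most $Ce^{-cN}$.*

The proof is in Appendix A.

Now let the demands and capacities be integers. Following Gomory (1965), consider the finite abelian group $\mathcal G_t:=\mathbb Z^{m_t}/B_t\mathbb Z^{m_t}$, with classes denoted by $[\cdot]$, and define

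$$\varphi_t(g):=\min\{\rho\cdot n:\ n\ge0\text{ integer and supported on the nonbasic variables},\ [A_tn]=g\}.$$

This is finite, because the null options and slacks generate $\mathbb Z^{m_t}$.

Let $\mathcal H_t$ be the subgroup of classes $[d,0]$ with $d\in\mathcal L_t$ integer. All the classes $[x,W_t]$ lie in one coset of $\mathcal H_t$. Let $\bar\varphi_t$ be the mean of $\varphi_t$ over this coset. It depends only on the populations and capacities modulo $|\det B_t|$.

**Theorem 3 (Optimal Value)** *Let Assumption 1 hold, the problem be balanced or stable, and the demands and capacities be integers. Then LIK has gap at most $Ce^{-cN}$, however ties are broken, and*

$$\mathrm{OPT}_N=\mathrm{LP}_N-\gamma_N+O(e^{-cN}).$$

*Here $\gamma_N=\varphi_0([x_0,W_0])+\sum_{t=1}^{T-1}\bar\varphi_t$ for a finite horizon, and $\gamma_N=\bar\varphi$ under the time-average criterion.*

*Proof* At $x\in\mathcal D_t$, the solutions of (KP) have loss exactly $\varphi_t([x,W_t])$. Indeed, the nonbasic part of any feasible allocation is admissible in the definition of $\varphi_t$. Conversely, a minimizer $n$ is bounded. So $B_t^{-1}((x,W_t)-A_tn)$ is an integer vector within distance $C$ of $w(x)$, and it is therefore nonnegative.

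Next let $w$ be a central feasible allocation at epoch $t-1$, and let $\chi$ be a character of $\mathcal G_t$ that is nontrivial on $\mathcal H_t$. By connectivity, $\chi$ takes different values on the unit vectors of some two adjacent states. Thus $|\mathbb E\chi([X^+(w),W_t])|$ is a product over the competitors in which at least $\eta N/2$ factors are at most $1-c$. By Fourier inversion, the law of $[X^+(w),W_t]$ is within $Ce^{-cN}$ of the uniform law on its coset.

By Theorems 1 and 2, both LIK and an optimal policy solve (KP) on the sets $\mathcal D_t$. They are outside these sets with exponentially small probability, respectively frequency. Both therefore have loss $\gamma_N+O(e^{-cN})$. □

When $\gamma_N$ stays positive, no policy comes within $o(1)$ of $\mathrm{LP}_N$. So the $O(1)$ gaps of Section 3.3 could not be improved in general by comparison with the relaxation.

### 6.2 Unbalanced Problems

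For a finite horizon, balance cannot simply be dropped.

**Proposition 1** *Let Assumption 1 hold, the demands be integers and the finite-horizon problem be unbalanced. A policy that always implements the lexicographically largest solution of a knapsack problem has gap at least $cN$, whatever prices it uses.*

The proof is in Appendix B. The remedy is to adjust the prices to the observed fluctuation and to break ties near a target. We obtain both from a Gaussian program of the kind introduced by Yan et al (2025).

Let $Z_t$ be centered Gaussian with covariance $\sum_{j\in\mathcal J_t}y_j^\infty(\operatorname{diag}P_j-P_jP_j^{\top})$. For $u\in\mathcal L_t$ put

$$\mathcal C_t(u):=\{z:\ A_tz=(u,0),\ z_j\ge0\text{ for all nonbasic }j\}.$$

Starting from $\Psi_T=0$, define

$$\Gamma_t(d):=\mathbb E\Psi_{t+1}(d+Z_t),\qquad F_t(z):=\rho\cdot z+\Gamma_t(P_tz),\qquad \Psi_t(u):=\min_{z\in\mathcal C_t(u)}F_t(z).\tag{4}$$

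These convex problems do not depend on $N$. Lemma 5 shows that the minimum is attained and that $\Gamma_t$ is differentiable on $\mathcal L_{t+1}$.

**Assumption 2** *[Unique Target] The minimizer $z^\circ$ in (4) is unique for all $t$ and $u$.*

For integer demands, the *repriced rule* acts as follows at occupancy $x$:

(i) Put $u=(x-\bar x_t)/\sqrt N$ and compute the target $w^\circ=\bar w_t+\sqrt Nz^\circ$;

(ii) Compute the prices $v_j^\circ=v_j-P_j\cdot\nabla\Gamma_t(P_tz^\circ)$;

(iii) If $w^\circ\ge0$, implement a solution of (KP) with prices $v^\circ$ that is closest to $w^\circ$. Otherwise use the null options.

If $w^\circ\ge0$, the first-order condition in (4) says that $w^\circ$ solves the linear relaxation of the knapsack problem in step (iii). By the proximity theorem, the chosen allocation is within distance $C$ of $w^\circ$.

**Theorem 4 (Vanishing Gap)** *For a finite-horizon problem with integer demands that satisfies Assumptions 1 and 2, balanced or not, the gap of the repriced rule tends to zero as $N\to\infty$.*

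**Proposition 2** *Consider a finite horizon and fix the demands, the initial proportions and the transition laws. Suppose that every option leads to every next state of its type with positive probability. Then Assumptions 1 and 2 hold for Lebesgue-almost all revenues $(r_j)$ and limiting capacities $(\lim W_t/N)_{t<T}$.*

These are proved in Appendices B and C.

## 7 Knapsack Problem for Perishable Items

In KPPI, an item of product $i$ has size $W_i$, revenue $R_i$, salvage value $\alpha_iR_i$ and deadline $T_i$, which we take to be finite. It remains unsold during a period with probability $p_i$ if promoted and $q_i$ otherwise. The knapsack has capacity $W$, and the discount factor is $\beta>0$.

Treat the products as types. An item is either on sale or gone, so Assumption 1(ii) holds whenever $0<p_i,q_i<1$. With the multipliers expressed in current value, the price of promotion relative to no promotion is

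$$v_{i,t}=(q_i-p_i)(R_i-\beta h_{i,t+1}),$$

where $h_{i,T_i}=\alpha_iR_i$ and

$$h_{i,t}=(1-q_i)R_i+\beta q_ih_{i,t+1}+(v_{i,t}-\nu_tW_i)^+ .$$

Thus LIK is Jacko's heuristic with $v_{i,t}$ in place of size times Whittle index.

To see the effect of this change, take $\beta=1$, $\alpha_i=0$, $p_i=1/2$, $q_i=3/4$, and $n$ items of each product in the table. The last column comes from the undiscounted index formula of Jacko (2016).

| Product | $T_i$ | $W_i$ | $R_i$ | $v_{i,0}$ | Size times index |
|---|---|---|---|---|---|
| 1 | 1 | 3 | 240 | 60 | 60 |
| 2 | 2 | 2 | 192 | 36 | 32 |
| 3 | 1 | 2 | 136 | 34 | 34 |

Let $W=n+O(1)$ with $W\equiv4\pmod 6$. The relaxation fills the knapsack with product 1 at epoch 0 and with product 2 at epoch 1. It is balanced, with $\nu_0=20$ and $\nu_1=24$. At epoch 0, the reduced costs of product 2, product 3 and an empty unit of space are 4, 6 and 20.

- The index rule leaves one unit empty and loses 20.
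- Jacko's heuristic replaces one item of product 1 by two of product 3 and loses 12.
- LIK uses two items of product 2 instead and loses 8.

The expected loss at epoch 1 is exponentially small in each case. By Theorem 3, $\mathrm{OPT}_N=\mathrm{LP}_N-8+O(e^{-cN})$, so the three gaps tend to 12, 4 and 0. Both the knapsack step and the change of prices are needed.

Now change the revenues to $R_1=204$ and $R_3=120$. Then $\nu_0=18$ and product 1 has reduced cost 3. Jacko's heuristic still promotes $n/3-O(1)$ of its items, so its gap is $n-O(1)$ and it is not asymptotically optimal. Similar failures of the Whittle index rule are known (Ghosh et al, 2022).

Finally, keep these revenues and take $W=1.4n+O(1)$. The relaxation promotes $0.2n$ items of product 2 and $n/3$ of product 1 at epoch 0, and all $0.7n$ surviving items at epoch 1. Here $\nu_0=17$, $\nu_1=20$, and the problem is unbalanced. In terms of the surviving stock, $\Psi_1(u)=8u^++40u^-$. So $\Gamma_0$ is strictly convex, Assumption 2 holds and Theorem 4 applies.

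## 8 Conclusion

Under Assumption 1, pricing the competitors separately and solving a knapsack problem is the form of the optimal policy near the fluid solution of a large balanced or stable system. Randomness separates the packing decisions of different periods. For integer data it turns Gomory's periodic correction into an average over residues.

The constants, including the required size of $N$, depend on the instance, and the number of types is fixed. Theorem 4 gives no rate and treats the program (4) as solved exactly. Unstable time-average problems remain open, as do models whose deterministic transitions violate Assumption 1(ii).

## A Proof of Theorem 2

The restart procedure brings competitors under the relaxed policy gradually, in the spirit of the ID policy of Zhang et al (2025).

**Lemma 4** *There is a policy that reaches $\mathcal D$ from any occupancy in expected time at most $C$.*

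*Proof* Let $\pi$ be the single-competitor policy that chooses options with probabilities proportional to $y^\infty$. It has a strictly positive stationary law, so all states are recurrent. Adjacent states are successors of a common state, and so lie in the same cyclic subclass of the same communicating class. By Assumption 1(ii), $\pi$ is irreducible and aperiodic on each type.

Let a fraction $\delta$ of each type use null options. Divide the others into $G$ groups of nearly equal composition. Group $k$ uses null options until epoch $(k-1)\tau_0$ and follows $\pi$ afterwards. At any epoch, at most one group has started $\pi$ less than $\tau_0$ periods ago.

Choose $\delta$ small, and then $G$ and $\tau_0$ large, all independently of $N$. The expected demand is then at most $(1-\delta/2)W$ at every epoch. The expected occupancy at epoch $G\tau_0$ is within $\varepsilon N/2$ of $\bar x$.

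The competitors move independently under this plan. By Hoeffding's inequality, with probability at least $1/2$ the plan respects the capacities and ends in $\mathcal D$. If it asks for too much capacity, use null options for that period and start again. If it ends outside $\mathcal D$, also start again. □

Under LIK, a period in $\mathcal D$ starts an excursion with probability at most $Ce^{-cN}$, and excursions have mean length at most $C$. So LIK spends a fraction at most $Ce^{-cN}$ of the time outside $\mathcal D$, and its average loss is at most $C$.

**Step 1: an auxiliary discounted problem.** Put $\tau:=\lceil\log N/\log(1/\theta)\rceil$. Let $J$ be the minimal $\beta$-discounted loss, and set $U:=J-\min J$ and $\gamma:=(1-\beta)\min J\ge0$. Then

$$\gamma+U(x)=\min_w\{\ell(w)+\beta\,\mathbb EU(X^+(w))\}.\tag{5}$$

For fixed $N$, take $\beta$ so close to one that $\beta^{\tau+1}\ge1/2$ and, by comparison with LIK, $\gamma\le C$.

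For every feasible $w$ at $x$, (5) gives

$$U(x)\le\ell(w)+\mathbb EU(X^+(w)).\tag{6}$$

Put $M:=\max_{\mathcal D}U$. Lemma 4 and (6) give $\max U\le M+CN$.

By (1) and (3), every policy satisfies

$$\mathbb E\|X_{t+1}-\bar x\|\le\theta\,\mathbb E\|X_t-\bar x\|+C_1\mathbb E\ell(w_t)+C\sqrt N.$$

Since $\theta^\tau\le1/N$, this and Lemma 1(i) show that, from any initial occupancy,

$$\mathbb E\sum_{t\le\tau}\ell(w_t)\le C\tau\quad\Longrightarrow\quad\mathbb E|w_\tau-\bar w|\le C\sqrt N.\tag{7}$$

**Step 2: a good allocation near $\bar w$.** Start at an occupancy with $U=0$ and use minimizers of (5). Iterating (5) gives

$$\mathbb E\Big[\sum_{t\le\tau}\ell(w_t)+U(X_{\tau+1})\Big]\le2(\tau+1)\gamma\le C\tau.$$

By (7) and Markov's inequality, some realization $w^\dagger$ of $w_\tau$ satisfies both

$$|w^\dagger-\bar w|\le C\sqrt N\qquad\text{and}\qquad\mathbb EU(X^+(w^\dagger))\le C\tau.$$

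**Step 3: the bound on $M$.** Start at any $x\in\mathcal D$ and use LIK for $\tau+1$ periods. The occupancy leaves $\mathcal D$ with probability at most $C\tau e^{-cN}$, and the expected loss is at most $C\tau$.

By (7) there is a constant $\lambda$ such that $|w_\tau-w^\dagger|\le\lambda\sqrt N$ with probability at least $1/2$. On this event both allocations are central, and Lemma 2(ii) gives

$$\mathbb E\big[\min(U(X_{\tau+1}),M)\mid w_\tau\big]\le C\tau+(1-\kappa)M.$$

Iterating (6),

$$U(x)\le C\tau+(1-\kappa/2)M+C\tau e^{-cN}(M+CN).$$

Maximizing over $x\in\mathcal D$ yields $M\le C\log N$, and hence $\max U\le CN$.

**Step 4: the time-average problem.** These bounds are uniform in $\beta$ near one. Letting $\beta\uparrow1$ along a subsequence, we obtain $(\gamma,U)$ that satisfy them and solve (5) with $\beta=1$.

Summing this equation along a trajectory shows that the average loss of any policy is $\gamma$ plus the average of the residuals

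$$\ell(w)+\mathbb EU(X^+(w))-\gamma-U(x)\in[0,CN].$$

So a stationary policy that uses minimizers is optimal from every occupancy. By Lemma 3 it solves (KP) on $\mathcal D$.

For this policy consider $V(x):=\|x-\bar x\|+C_1U(x)\in[0,CN]$. At $x\notin\mathcal D$, (1), (3) and (5) give

$$\mathbb EV(X^+)-V(x)\le-(1-\theta)\varepsilon N+C\sqrt N+C_1\gamma\le-cN.$$

Its excursions from $\mathcal D$ therefore have mean length at most $C$. As for LIK, they occupy a fraction at most $Ce^{-cN}$ of the time.

Finally, if (KP) has a unique solution on $\mathcal D$, then the residual of LIK vanishes there. Its gap is at most $CNe^{-cN}$, which has the stated form after decreasing $c$. □

## B Proofs of Theorem 4 and Proposition 1

The two lemmas of this appendix use only Assumption 1. A *continuation* from $u\in\mathcal L_t$ is a sequence with $z_t\in\mathcal C_t(u)$ and $z_{k+1}\in\mathcal C_{k+1}(P_kz_k)$. The basic columns of the epochs $k\ge t$ are linearly independent and vanish in all earlier rows. The nonbasic reduced costs are positive. So every continuation satisfies

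$$\sum_{k\ge t}|z_k|\le C\Big(|u|+\sum_{k\ge t}\rho\cdot z_k\Big).\tag{8}$$

**Lemma 5** *The function $\Psi_t$ is nonnegative, convex and Lipschitz, and $\Gamma_t$ has a Lipschitz gradient. Every $z\in\mathcal C_t(u)$ extends to a continuation with $\sum_k\rho\cdot z_k\le F_t(z)$. The minimum in (4) is attained, and all minimizers satisfy $|z|\le C(1+|u|)$.*

*Proof* The set $\mathcal C_t(u)$ contains a vector of norm at most $C|u|$. To construct it, remove mass from basic options where $u_s<0$, add mass to null options where $u_s>0$, and put the released capacity into the slacks.

We now use backward induction. By Assumption 1(ii), $Z_t$ is nondegenerate on $\mathcal L_{t+1}$. So $\Gamma_t$ is nonnegative, convex and Lipschitz, with a Lipschitz gradient. Jensen's inequality gives $\Gamma_t\ge\Psi_{t+1}$, and choosing minimizers at the later epochs yields the required continuation.

By (8), $|z|\le C(|u|+F_t(z))$, so the minimum is attained. Nonnegativity and convexity of $\Psi_t$ are immediate. It is Lipschitz because $\mathcal C_t(u)+\mathcal C_t(u'-u)\subset\mathcal C_t(u')$. The bound on minimizers follows. □

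We use the following theorem of Bonis (2020). For a sum of i.i.d. centered random vectors with finite fourth moment, the quadratic Wasserstein distance to the Gaussian law with the same covariance is bounded uniformly in the number of summands.

For an integer vector $y\ge0$, let $\xi(y)$ be the centered vector of successor counts. Applying this theorem to each option couples $\xi(y)$, with bounded mean-square error, to a Gaussian vector.

The covariance of that vector differs from $N\operatorname{Cov}Z_t$ by at most $C|y-Ny^\infty|$, and $N\operatorname{Cov}Z_t$ has eigenvalues at least $cN$ on $\mathcal L_{t+1}$. The square roots of the two covariances therefore differ by at most $C|y-Ny^\infty|/\sqrt N$. So there is a coupling with

$$\big(\mathbb E|\xi(y)-\sqrt NZ_t|^2\big)^{1/2}\le C\big(1+|y-Ny^\infty|/\sqrt N\big).\tag{9}$$

Let $U_t$ be the minimal expected loss from epoch $t$ on, and let $Q_t(w):=\ell(w)+\mathbb EU_{t+1}(X^+(w))$. We write $u=(x-\bar x_t)/\sqrt N$ and $z=(w-\bar w_t)/\sqrt N$, so that $z\in\mathcal C_t(u)$ for every allocation $w$ at $x$.

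**Lemma 6** *For all occupancies $x$ and feasible allocations $w$,*

$$|Q_t(w)-\sqrt NF_t(z)|\le C(1+|z|^2),\qquad|U_t(x)-\sqrt N\Psi_t(u)|\le C(1+|u|^2).$$

*Proof* We use backward induction. The next value of $u$ is $P_tz+\xi(y)/\sqrt N$. The first bound follows from the second at epoch $t+1$, from (9) and from the Lipschitz property of $\Psi_{t+1}$.

Choose $\varepsilon>0$ so small that $|u|\le\varepsilon\sqrt N$ implies $\bar w_t+\sqrt Nz^\circ\ge0$ for every minimizer $z^\circ$. If $|u|>\varepsilon\sqrt N$, the second bound holds because both terms are $O(N)$. Otherwise, rounding this allocation gives

$$U_t(x)\le\sqrt N\Psi_t(u)+C(1+|u|^2)\le C\sqrt N(1+|u|).$$

Let $w^*$ be an optimal allocation. Its scaled deviation $z^*$ and the expected scaled deviations of the subsequent optimal allocations form a continuation of cost $U_t(x)/\sqrt N$. By (8), $|z^*|\le C(1+|u|)$. Therefore

$$U_t(x)=Q_t(w^*)\ge\sqrt N\Psi_t(u)-C(1+|u|^2).\qquad\square$$

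*Proof of Theorem 4* Let $\hat w$ be the allocation chosen by the repriced rule. Its gap is $\sum_t\mathbb E[Q_t(\hat w_t)-U_t(X_t)]$.

We always have $|\hat z|\le C(1+|u|)$, because the fallback to null options occurs only if $|u|>\varepsilon\sqrt N$. By (1), the fourth moments of $u$ under the rule are bounded. By Lemma 6, $Q_t(\hat w)-U_t(x)\le C(1+|u|^2)$. These terms are thus uniformly integrable, and it suffices to prove that $Q_t(\hat w)-Q_t(w^*)\to0$ along every sequence of occupancies for which $u$ converges.

Along such a sequence, $\hat z$ and $z^*$ are bounded and minimize $F_t$ on $\mathcal C_t(u)$ up to $O(N^{-1/2})$. By Assumption 2 they have the same limit. Hence $|\hat w-w^*|=o(\sqrt N)$, and $P_t\hat z$ and $P_tz^*$ have a common limit $d_0$.

Decompose

$$Q_t(w)=\sqrt NF_t(z)+\mathbb E\,e(X^+(w))+I(\Psi_{t+1},w),$$

where $e:=U_{t+1}-\sqrt N\Psi_{t+1}$ is the remainder in Lemma 6 and

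$$I(f,w):=\sqrt N\,\mathbb E\big[f(P_tz+\xi(y)/\sqrt N)-f(P_tz+Z_t)\big].$$

We compare the three terms at $\hat w$ and $w^*$.

*First term.* The allocation $\hat w$ minimizes $\nabla F_t(z^\circ)\cdot w$ over the feasible allocations, and $|\hat w-w^\circ|\le C$. By the Lipschitz gradient and then by convexity,

$$\sqrt NF_t(\hat z)\le\sqrt NF_t(z^\circ)+\nabla F_t(z^\circ)\cdot(w^*-w^\circ)+\frac C{\sqrt N}\le\sqrt NF_t(z^*)+\frac C{\sqrt N}.$$

*Second term.* By Lemma 2(i), the two laws of $X^+$ are at total variation distance $o(1)$. By Lemma 6 and (1), $e$ has a bounded second moment under both. The Cauchy–Schwarz inequality shows that the two expectations differ by $o(1)$.

*Third term.* Write $\Psi_{t+1}=f+g$, where $f$ is the convolution of $\Psi_{t+1}$ with a Gaussian kernel of width $\delta$ on $\mathcal L_{t+1}$. Then $f$ has bounded second derivatives and $g$ is Lipschitz.

A convex function is strictly differentiable wherever it is differentiable, so $g$ is almost surely strictly differentiable at $d_0+Z_t$. Using the coupling (9), the Cauchy–Schwarz inequality and bounded convergence, we obtain for both allocations

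$$\limsup_N|I(g,w)|\le C\big(\mathbb E|\nabla g(d_0+Z_t)|^2\big)^{1/2}.$$

Here $C$ does not depend on $\delta$, and the right side tends to zero with $\delta$.

For $f$, let $y^0:=\min(\hat y,y^*)$. Each of $\xi(\hat y)$ and $\xi(y^*)$ is $\xi(y^0)$ plus an independent centered vector with second moment $o(\sqrt N)$. Taylor's formula gives $I(f,w)=k(P_tz)+o(1)$ for both allocations, where

$$k(d):=\sqrt N\,\mathbb E\big[f(d+\xi(y^0)/\sqrt N)-f(d+Z_t)\big].$$

For fixed $\delta$, (9) shows that $\nabla k$ is bounded uniformly in $N$. So $I(f,\hat w)-I(f,w^*)\to0$. Letting $\delta\to0$ completes the proof. □

*Proof of Proposition 1* Some epoch $t$ has more than $m_t$ basic variables. So there is a nonzero integer vector $d$, supported on them, with $A_td=0$.

If $w$ is feasible and $|w-\bar w_t|\le\eta N/2$, then $w+d$ and $w-d$ are both feasible. One of them has a larger value than $w$, or the same value and a larger lexicographic rank. Hence the policy always has $|w_t-\bar w_t|>\eta N/2$.

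On the other hand, invertibility of the full basis gives, on every sample path,

$$\sum_k|w_k-\bar w_k|\le C\sum_k\big(\ell(w_k)+|X_{k+1}-P_kw_k|\big).$$

By (1), the expected loss is at least $cN-C\sqrt N$. The optimal loss is $O(\sqrt N)$ by Lemma 6. □

## C Proof of Proposition 2

Assumption 1(ii) is immediate. For almost all revenues, no edge of the feasible polytope of the limit program has constant revenue, so the optimum is unique.

Every state has positive mass at every feasible point. So the support of a vertex contains an option of each state, and the span of its columns projects onto the whole space of occupancy equations. If the support has fewer than $\sum_{t<T}m_t$ elements, this span is a proper subspace. It then contains the right-hand side only for capacities in a proper affine subspace. There are finitely many supports, which proves Assumption 1(i) almost everywhere.

For Assumption 2, fix the basis. Let $\mathcal L^\circ$ be the space of directions along which $\Psi_{t+1}$ is constant. We claim that it consists exactly of those $d$ that have a continuation supported on the basic variables.

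Such directions belong to $\mathcal L^\circ$ by backward induction in (4). Conversely, if $d\in\mathcal L^\circ$, then Lemma 5 gives continuations from $\lambda d$ whose cost is bounded as $\lambda\to\infty$. Divide them by $\lambda$ and use (8) to pass to a limit of cost zero. In particular, $\mathcal L^\circ$ does not depend on the revenues.

Suppose that $z\ne z'$ both minimize (4), and put $d=P_t(z'-z)$. Then $\Gamma_t$ is affine on the segment from $P_tz$ to $P_tz'$. Since $Z_t$ has full support and $\Psi_{t+1}$ is convex and continuous, $\Psi_{t+1}$ is affine on every line parallel to $d$. Being nonnegative, it is constant on these lines, so $d\in\mathcal L^\circ$.

The set of minimizers is therefore the optimal face of the linear program

$$\min\{\rho\cdot z'':\ z''\in\mathcal C_t(u),\ P_t(z''-z)\in\mathcal L^\circ\}.$$

This face is compact by Lemma 5, so it has an edge, with a direction $\zeta$ satisfying $\rho\cdot\zeta=0$. Up to scaling, $\zeta$ belongs to a finite set that depends neither on $u$ nor on the revenues. Its nonbasic part is nonzero, since otherwise the face would contain a line.

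The nonbasic reduced costs are a linear function of the revenues. This function is onto: prescribed values $\rho_j$ and $\nu_t$ are obtained from $r_j=\nu_t\cdot a_j-\rho_j$. So $\rho\cdot\zeta=0$ confines the revenues to a hyperplane. There are finitely many bases and directions, which proves the claim. □
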